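# Finite time explosion of the feedback particle filter with diffusion map based gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$ particle feedback particle filter with diffusion map gain, in the Itô form without Stratonovich correction analysed by Pathiraja and Stannat. They proved well-posedness when the Lipschitz observation function $h$ is bounded and the fixed point equation for the gain is iterated finitely often. We show that either restriction can be removed, but not both. With the exact fixed point and a locally Lipschitz drift of linear growth, the filter is well-posed if $h=O(\sqrt{\log|x|})$. For every $\gamma>1/2$ and $d\ge2$ there is a smooth Lipschitz $h=O(\log^\gamma|x|)$ for which it explodes in finite time with positive probability, for all $N\ge5$, all bandwidths and all initial conditions. Explosion also occurs for a linear observation of a dissipative three-dimensional signal with one-sided Lipschitz drift. The examples use the fact that the gain of a widely spread ensemble is a flow on its minimum spanning tree, which can drive the particles outwards along stable logarithmic spirals.

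**Keywords.** nonlinear filtering, diffusion maps, filter divergence, explosion, minimum spanning tree

**AMS(MOS) subject classifications.** 60H10, 60G35, 93E11, 60J60

## 1 Introduction

Consider a signal $S_t\in\mathbb R^d$ and a scalar observation $Z_t$ given by
$$dS_t=\mathcal M(S_t)\,dt+dV_t,\qquad dZ_t=h(S_t)\,dt+dW_t,$$
with independent Wiener processes $V$ and $W$. The feedback particle filter [YMM13] approximates the conditional law of $S_t$ by equally weighted particles, each steered by a gain multiplied by an innovation. The gain is defined through a weighted Poisson equation and has to be estimated from the particles. A constant approximation gives the ensemble Kalman–Bucy filter (EnKBF). Taghvaei, Mehta and Meyn [TMM20] developed a non-constant approximation based on diffusion maps [CL06].

Such feedback can destabilise a finite ensemble. Kelly, Majda and Tong [KMT15] constructed a discrete time ensemble Kalman filter that grows exponentially although the signal is stable. In continuous time the first question is whether the particles exist for all times. For the EnKBF this was shown in [dWRS18] for fully observed systems, and in [Lan20] for all globally Lipschitz $\mathcal M$ and $h$. For the diffusion map gain, the closest result is that of Pathiraja and Stannat [PS21], whose hypotheses are stronger. We determine how far they can be relaxed.

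### 1.1 The diffusion map gain

Fix $\epsilon>0$. For an ensemble $\mathbf x=(x^1,\dots,x^N)$ put $h_i=h(x^i)$, $\mathbf h=(h_i)$ and
$$g_{ij}=e^{-|x^i-x^j|^2/4\epsilon},\quad n_i=\sum_jg_{ij},\quad k_{ij}=\frac{g_{ij}}{\sqrt{n_in_j}},\quad m_i=\sum_jk_{ij},\quad T_{ij}=\frac{k_{ij}}{m_i}.$$
The Markov matrix $T$ has stationary distribution $\pi_i=m_i/\sum_jm_j$. With $\hat h=\sum_i\pi_ih_i$, the fixed point equation
$$\Phi=T\Phi+\epsilon(\mathbf h-\hat h\mathbf 1)\tag{1.1}$$
has a solution that is unique up to constants. Setting $r=\Phi+\epsilon\mathbf h$, the gain at particle $i$ is
$$K^i(\mathbf x)=\sum_j\Gamma_{ij}x^j,\qquad \Gamma_{ij}=\frac1{2\epsilon}T_{ij}\big(r_j-(Tr)_i\big).\tag{1.2}$$
We call this the *exact* gain. The *$L$-step* gain uses instead the $L$th iterate of (1.1), started from zero.

### 1.2 Problem statement

As in [PS21], we omit the Stratonovich correction and consider the Itô system
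$$dX^i_t=\mathcal M(X^i_t)\,dt+dV^i_t+K^i(\mathbf X_t)\Big(dZ_t-\tfrac12\big(h(X^i_t)+\hat h_t\big)dt\Big).\tag{1.3}$$
The Wiener processes $V^i,V,W$ and the initial values $\mathbf X_0,S_0$ are independent. Throughout, $h$ is locally Lipschitz, and $\mathcal M$ is locally Lipschitz with at most linear growth. The gain is the exact one unless stated otherwise. The proofs are unchanged if $\hat h_t$ in (1.3) is replaced by the arithmetic mean.

The matrix $\Gamma$ is smooth in $(\mathbf x,\mathbf h)$, so (1.3) has a unique strong solution up to an explosion time $\zeta$. Theorem 1.1 of [PS21] gives $\zeta=\infty$ for the $L$-step gain when $\mathcal M$ is Lipschitz and $h$ is bounded and Lipschitz. Its proof uses a linear growth constant of order $N^6L$. The exact gain is treated there only up to a stopping time, and non-explosion is listed among the open questions.

### 1.3 Statement of the main results

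**Theorem 1.1. Well-posedness with the exact gain.** *Suppose $|h(x)|\le b(|x|)$, where $b\ge1$ is nondecreasing and $C^1$, and*
$$\int_1^\infty\frac{ds}{s\,b(s)^2}=\infty.$$
*Then $\zeta=\infty$ almost surely, for all $d$, $N$ and $\epsilon$. In particular this holds if $|h(x)|\le C\sqrt{\log(e+|x|)}$.*

The main result is that the power $1/2$ of the logarithm is optimal.

**Theorem 1.2. Explosion above the threshold.** *Let $d\ge2$ and $\gamma>1/2$. There is $h\in C^\infty(\mathbb R^d)$, with all derivatives of positive order bounded and*
$$|h(x)|\le2\log^\gamma(e+|x|),$$
*such that for every drift $\mathcal M$ as above, every $N\ge5$, every $\epsilon>0$ and all initial laws,*
$$\mathbb P(\zeta\le t)>0\quad\text{for all }t>0.$$
*Moreover, for each $t>0$ and $p<1$ there is a nonempty open set of initial ensembles from which $\mathbb P(\zeta\le t)\ge p$.*

The same $h$ serves for all $N$ and $\epsilon$. The signal may be a Brownian motion or an Ornstein–Uhlenbeck process. The nonlinearity can also be moved from the observation to the signal.

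**Theorem 1.3. Explosion with a linear observation.** *Let $d=3$ and $h(x)=x_3$. There is a smooth drift of linear growth satisfying*
$$\langle x-x',\mathcal M(x)-\mathcal M(x')\rangle\le C|x-x'|^2,\qquad \langle x,\mathcal M(x)\rangle\le C-\tfrac12|x|^2,\tag{1.4}$$
*for which both conclusions of Theorem 1.2 hold for all $N\ge5$ and $\epsilon>0$.*

Finally, bounded observation functions do not give moment bounds that are uniform in time.

**Theorem 1.4. Exponential divergence for bounded $h$.** *Let $d=2$, $\mathcal M(x)=-x$ and $N\ge5$. There are a smooth bounded Lipschitz function $h_*$ and constants $c,C,\beta_0>0$ such that, for $h=\beta h_*$ with $\beta\ge\beta_0$, every $\epsilon>0$ and $\mathbb E|\mathbf X_0|^2<\infty$,*
$$c\beta^2\le\liminf_{t\to\infty}\frac{\log\mathbb E|\mathbf X_t|^2}{t}\le\limsup_{t\to\infty}\frac{\log\mathbb E|\mathbf X_t|^2}{t}\le C\beta^2.$$

Lemma 3.1 shows that the $L$-step filter is well-posed for every Lipschitz $h$. The same holds for the EnKBF when the drift is one-sided Lipschitz. The explosion is therefore caused by solving (1.1) exactly. It also rules out a mean square propagation of chaos estimate on a deterministic time interval, of the type in [PS21, Theorem 1.2], for general Lipschitz $h$.

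We do not bound the explosion probability from below uniformly in $N$, so convergence in probability as $N\to\infty$ is not excluded. The drift in Theorem 1.3 is not globally Lipschitz. The examples do not cover $d=1$, $N\le4$, linear Gaussian models, or the filter with the Stratonovich correction.

Section 2 establishes two properties of the exact gain. Section 3 proves Theorem 1.1, and Section 4 proves the other three theorems. The proofs of two intermediate lemmas are given in the appendices.

## 2 Analytic properties of the exact gain

We regard (1.1) as an electrical network with conductances $k_{ij}$, as in [DS84]. The currents $J_{ij}=k_{ij}(\Phi_j-\Phi_i)/\epsilon$ are antisymmetric and satisfy
$$\sum_jJ_{ij}=-m_i(h_i-\hat h).\tag{2.1}$$
Put
$$c_{ij}:=\epsilon^{-1}T_{ij}(r_j-r_i)=J_{ij}/m_i+T_{ij}(h_j-h_i).$$
Then (1.2) becomes
$$\Gamma_{ij}=\tfrac12\Big(c_{ij}-T_{ij}\sum_lc_{il}\Big),\qquad K^i=\tfrac12\sum_jc_{ij}\big(x^j-(T\mathbf x)^i\big).\tag{2.2}$$
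Here and below, $N\times N$ matrices act on the particle index. Write $\operatorname{osc}\mathbf h=\max_ih_i-\min_ih_i$.

**Lemma 2.1. Linear growth.** *For every ensemble, every $\epsilon>0$ and every $i$,*
$$\sum_j|J_{ij}|\le N\operatorname{osc}\mathbf h,\qquad |K^i|\le N^{3/2}\operatorname{osc}\mathbf h\,\max_{j,l}|x^j-x^l|.$$

*Proof.* Sum (2.1) over $D=\{l:\Phi_l>\Phi_i\}$. Currents within $D$ cancel, and $J_{jl}\ge0$ for $j\notin D$, $l\in D$. Hence
$$\sum_{l\in D}|J_{il}|\le\sum_{j\notin D,\ l\in D}J_{jl}=\sum_{l\in D}m_l(h_l-\hat h).$$
The same argument applies to $\{l:\Phi_l<\Phi_i\}$ with the signs reversed. Thus $\sum_l|J_{il}|\le\sum_lm_l|h_l-\hat h|$.

Since $k_{ij}\le\frac12g_{ij}(n_i^{-1}+n_j^{-1})$, we have $\sum_lm_l\le N$, which gives the first bound. Also $m_i\ge\sqrt{n_i/N}\ge N^{-1/2}$, so $\sum_j|c_{ij}|\le(N^{3/2}+1)\operatorname{osc}\mathbf h$. The second bound follows from (2.2). ∎

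Let $\mathcal T$ be a tree on $\{1,\dots,N\}$ with root $1$. For $j\ge2$, let $p(j)$ be the parent of $j$, and let $D_j$ consist of $j$ and its descendants. For $\eta\in\mathbb R^N$ with arithmetic mean $\bar\eta$, define
$$F_j(\eta)=\sum_{l\in D_j}(\eta_l-\bar\eta),\qquad A(\eta)=\sum_{j\ge2}F_j(\eta)\,(e_j+e_{p(j)})(e_j-e_{p(j)})^{\mathsf T}.\tag{2.3}$$
The linear map $\eta\mapsto F$ has the constants as its kernel and is onto $\mathbb R^{N-1}$. We call the $F_j$ *fluxes*.

An ensemble is *$\mathcal T$-separated with margin $\varrho>0$* if:

- all squared distances between different particles are at least $\varrho$;
- for each non-edge $\{i,j\}$, the number $|x^i-x^j|^2$ exceeds by at least $\varrho$ the squared length of every edge on the tree path from $i$ to $j$.

In that case $\mathcal T$ is the unique minimum spanning tree. Being $\mathcal T$-separated with some margin is an open condition.

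**Lemma 2.2. Spanning tree asymptotics.** *If $\mathbf x$ is $\mathcal T$-separated with margin $\varrho$, then*
$$\big\|\Gamma-\tfrac12A(\mathbf h)\big\|\le C_N\,e^{-\varrho/4\epsilon}\operatorname{osc}\mathbf h.$$

The underlying principle is familiar for networks with widely differing conductances; see [AHL71, NS95].

*Proof.* Let $\theta=e^{-\varrho/4\epsilon}$. Both matrices are linear in $\mathbf h$ and vanish on constants, so assume $\operatorname{osc}\mathbf h=1$. Then $m_i=1+O(\theta)$, $T=I+O(\theta)$ and $\hat h=\bar h+O(\theta)$.

If $\{i,j\}$ is a non-edge and $\{l,l'\}$ lies on its tree path, then $k_{ij}/k_{ll'}\le N\theta$. Telescoping $\Phi_j-\Phi_i$ along the path and using Lemma 2.1 gives $J_{ij}=O(\theta)$.

The only tree edge leaving $D_j$ is $\{p(j),j\}$. Summing (2.1) over $D_j$ therefore gives $J_{p(j)j}=F_j(\mathbf h)+O(\theta)$. By (2.2), the off-diagonal entries of $\Gamma$ and $\frac12A(\mathbf h)$ agree up to $O(\theta)$. Both matrices have zero row sums, so their diagonals also agree up to $O(\theta)$. ∎

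## 3 Well-posedness of the $N$ particle system

Fix a time horizon $t$. Since $S$ is continuous and independent of $W$,
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int_0^th(S_s)\,dW_s-\frac12\int_0^th(S_s)^2ds\Big)$$
defines an equivalent probability measure. Under $\mathbb Q$, the observation $Z$ is a Wiener process independent of $(S,\mathbf X_0,V^1,\dots,V^N)$. The ensemble is then a diffusion with generator
$$\mathcal L\psi=D\psi\,[\mathcal M(\mathbf x)+\Lambda\mathbf x]+\tfrac12\Delta\psi+\tfrac12D^2\psi\,[\Gamma\mathbf x,\Gamma\mathbf x],\qquad \Lambda=-\tfrac12\operatorname{diag}(h_i+\hat h)\,\Gamma.\tag{3.1}$$
We write $\mathbb Q_{\mathbf x}$ for the law of this diffusion started at $\mathbf x$. Non-explosion and explosion will both be proved by the Lyapunov function method of [Kha12].

*Proof of Theorem 1.1.* Let $u=1+|\mathbf x|^2$. Lemma 2.1 gives $|\Gamma\mathbf x|\le Cb(|\mathbf x|)|\mathbf x|$, and hence $\mathcal Lu\le Cb(|\mathbf x|)^2u$. The function
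$$\psi(u)=\int_1^u\frac{dv}{v\,b(\sqrt v)^2}$$
is increasing, concave and unbounded. Thus $\mathcal L\psi(u)\le\psi'(u)\mathcal Lu\le C$. Stopping when $u$ reaches $n$ gives
$$\mathbb Q_{\mathbf x}(\zeta\le t)\le\frac{\psi(1+|\mathbf x|^2)+Ct}{\psi(n)}\longrightarrow0.$$
Since $\mathbb P$ and $\mathbb Q$ are equivalent, the theorem follows. ∎

For comparison we record the following lemma. Part (b) is the covariance trace argument of [dWRS18, Lan20].

**Lemma 3.1. Two gains that do not explode.** *Let $h$ be globally Lipschitz. Then (1.3) does not explode in either of the following cases:*

*(a) $K^i$ is the $L$-step gain, with $L<\infty$.*

*(b) $K^i=K:=N^{-1}\sum_j(x^j-\bar x)(h_j-\bar h)$, and the first inequality in (1.4) holds.*

*Proof.* (a) Since $T_{ij}\le\sqrt N g_{ij}$, the sums $\sum_jT_{ij}|x^j-x^i|^k$, $k=1,2$, are bounded uniformly in $\mathbf x$. Hence $\|T^n\mathbf h-\mathbf h\|_\infty\le n\|T\mathbf h-\mathbf h\|_\infty\le Cn$, which gives $|r_j-r_i|\le C_L(1+|x^j-x^i|)$. Therefore
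$$K^i=\frac1{2\epsilon}\sum_jT_{ij}(r_j-r_i)\big(x^j-(T\mathbf x)^i\big)$$
is bounded, and the coefficients of (1.3) grow at most linearly.

(b) The drift of $v=N^{-1}\sum_j|X^j-\bar X|^2$ is at most $2Cv+d-|K|^2$. So $v$ is almost surely bounded on $[0,t\wedge\zeta)$. While $v$ is bounded, so is $K$, and the coefficients again grow at most linearly. ∎

## 4 Explosion in finite time

We first find a planar ensemble that the matrix (2.3) rotates and expands. Its particles follow different logarithmic spirals, so we can prescribe $h$ separately along each path. Adding a large negative function to $h$ then makes the drift in (1.3) dominate the noise.

### 4.1 Intermediate results

Identify $\mathbb R^2$ with $\mathbb C$ and set
$$\lambda=1+\mathrm i\sqrt{11},\qquad \varphi(z)=\arg z-\sqrt{11}\log|z|\in\mathbb R/2\pi\mathbb Z.$$
The *phase* $\varphi$ is constant on each spiral $s\mapsto e^{\lambda s}z$. For a function $f$ on the circle, consider
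$$\dot{\mathbf z}=A\big(f(\varphi(z^1)),\dots,f(\varphi(z^N))\big)\,\mathbf z.\tag{4.1}$$

Given $U\in(\mathbb C\setminus\{0\})^N$, let $H=\{\xi\in\mathbb C^N:\operatorname{Re}(\xi^1/U^1)=0\}$. This real hyperplane does not contain $\lambda U$. Hence
$$\mathbf z=e^{\lambda\sigma}(U+\xi),\qquad \sigma\in\mathbb R,\quad\xi\in H\text{ small},$$
defines coordinates near the orbit of $U$. They are injective because $|z^1|$ determines $\sigma$ up to a small error. The $k$th derivatives of $(\sigma,\xi)$ with respect to $\mathbf z$ are $O(e^{-k\sigma})$.

The matrix in (4.1) depends only on $\xi$, and we denote it by $A_\xi$. In these coordinates (4.1) reads
$$\dot\sigma=G_0(\xi),\qquad\dot\xi=G(\xi).$$

**Lemma 4.1. A stable expanding spiral.** *For each $N\ge5$ there are a tree $\mathcal T_N$, an ensemble $U\in(\mathbb C\setminus\{0\})^N$ and a smooth function $f=f_N$ such that:*

*(i) $U$ is $\mathcal T_N$-separated.*

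*(ii) $A_0U=\lambda U$. The eigenvalues $\lambda,\bar\lambda$ of $A_0$ are simple, and all others have real part less than $1$.*

*(iii) $G_0(0)=1$, $G(0)=0$, and all eigenvalues of $DG(0)$ have negative real part.*

*(iv) The support of $f_N$ and the phases $\varphi(U^j)$ lie in an open set $O_N$, and the sets $O_5,O_6,\dots$ are pairwise disjoint.*

The proof is in Appendix A. By (iii) and Lemma C.1(a), there is a positive definite quadratic form $q$ on $H$ with
$$\nabla q\cdot G\le-cq,\qquad G_0\ge\tfrac12\qquad\text{on }\{q\le1\}.\tag{4.2}$$
Multiplying $q$ by a large constant makes this neighbourhood as small as required. In particular, we arrange that the phases of $U+\xi$ remain in $O_N$.

**The observation function.** It suffices to treat $1/2<\gamma\le1$. Put $\nu=\gamma-1/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $s=\log|z|$, define $h_\circ(z)=0$ for $s\le1$, and otherwise
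$$h_\circ(z)=-\chi(s-1)s^\gamma+2s^{1/2}\sum_{N\ge5}\chi(s-s_N)f_N(\varphi(z)).\tag{4.3}$$

The $k$th derivatives of the $N$th term, including its factor $2s^{1/2}$, are $O_{N,k}(s^{1/2}|z|^{-k})$ uniformly in $s_N\ge1$. Choose $s_N\uparrow\infty$ so fast that this term is bounded in modulus by $s^\gamma$, and its derivatives of orders $1,\dots,N$ by $|z|^{-1/2}$. The sum is locally finite and its terms have disjoint supports. Thus $h_\circ$ is smooth and
$$|h_\circ(z)|\le2\log^\gamma(e+|z|),\qquad|D^kh_\circ(z)|\le C_k(1+|z|)^{-1/2}\quad(k\ge1).\tag{4.4}$$

Write $x=(z,y)\in\mathbb C\times\mathbb R^{d-2}$. We treat two models together.

**Model I** (Theorem 1.2). Take $h(x)=h_\circ(z)$, with any drift allowed in Section 1.2.

**Model II** (Theorem 1.3). Take $d=3$, $\gamma=1$, $h(x)=y$ and
$$\mathcal M(z,y)=\Big(-z,\ -y-(1+|z|^2)^{1/4}\tanh\big(y-h_\circ(z)\big)\Big).$$
The last component has negative $y$-derivative and, by (4.4), bounded $z$-gradient. This gives the first inequality in (1.4). The second follows from $|\mathcal M(x)+x|\le(1+|x|^2)^{1/4}$.

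Now fix $N\ge5$ and $\epsilon>0$. For $\delta>0$ and $\sigma_1>1$, let
$$\mathcal C=\Big\{\sigma\ge\sigma_1,\quad q(\xi)\le1,\quad|\mathbf y|\le\delta e^\sigma,\quad\max_j|h(x^j)-h_\circ(z^j)|\le1\Big\}.$$
We first choose $\{q\le1\}$ and $\delta$ small, and then $\sigma_1$ large. The constants below do not depend on $\mathbf x$ or on a further increase of $\sigma_1$. Drifts and quadratic variations refer to (3.1).

**Lemma 4.2. Reduction to the spiral dynamics.** *On $\mathcal C$,*
$$\Gamma=O(\sigma^{1/2}),\qquad\Lambda=\sigma^{1+\nu}A_\xi+O(\sigma).\tag{4.5}$$
*The process $(\sigma,\xi)$ has drift $\sigma^{1+\nu}(G_0(\xi),G(\xi))+O(\sigma)$ and quadratic variation density $O(\sigma)$.*

*Proof.* Up to a rotation of the plane, $e^{-\sigma}\mathbf x$ is close to the planar ensemble $U$. So $\mathbf x$ is $\mathcal T_N$-separated with margin $ce^{2\sigma}$. Since $\log|z^j|=\sigma+O(1)$ and $\gamma\le1$,
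$$h_j=-\sigma^\gamma+2\sigma^{1/2}f_N(\varphi(z^j))+O(1).$$
As $A$ vanishes on constants, Lemma 2.2 gives $\Gamma=\sigma^{1/2}A_\xi+O(1)$. Also $-\frac12(h_j+\hat h)=\sigma^\gamma+O(\sigma^{1/2})$. This proves (4.5).

The last statement follows from Itô's formula. Indeed, $|\mathbf x|$ and $|\mathcal M(\mathbf x)|$ are $O(e^\sigma)$, while the $k$th derivatives of $(\sigma,\xi)$ are $O(e^{-k\sigma})$. ∎

**Lemma 4.3. Control of the remaining coordinates.** *In both models there is a smooth function $R\ge0$ on a neighbourhood of $\{\sigma\ge\sigma_1,\ q\le1\}$ such that:*

*(i) for each such $\mathbf z$ there is $\mathbf y$ with $R(\mathbf z,\mathbf y)=0$;*

*(ii) the set $\{\sigma\ge\sigma_1,\ q\le1,\ R\le1\}$ is contained in $\mathcal C$, and $\mathcal LR\le C$ on it.*

The proof is in Appendix B.

### 4.2 Proof of Theorems 1.2 and 1.3

Fix an integer $k\ge2+1/\nu$ and set
$$\mathcal D=\{\sigma>\sigma_1,\ q<1,\ R<1\},\qquad v=(2q-1)_+,\qquad\Psi=\sigma^{-\nu/2}+v^k+R.$$
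By Lemma 4.2 and (4.2), on $\mathcal D$ we have
$$\mathcal L\sigma^{-\nu/2}\le-\frac\nu4\sigma^{\nu/2}+C,\qquad\mathcal Lv^k\le-c\sigma^{1+\nu}v^{k-1}+C\sigma v^{k-2}.$$
The last expression is positive only if $v\le C'\sigma^{-\nu}$. In that case it is at most $C''\sigma^{1-\nu(k-2)}\le C''$. Together with Lemma 4.3, this gives
$$\mathcal L\Psi\le C-\frac\nu4\sigma^{\nu/2}\le-1\quad\text{on }\mathcal D,$$
once $\sigma_1$ is large. Moreover, $\Psi\ge\sigma_1^{-\nu/2}$ on $\partial\mathcal D$.

Let $\mathbf x\in\mathcal D$, and let $\tau$ be the minimum of $\zeta$ and the exit time from $\mathcal D$. Dynkin's formula, localised to bounded sets, and Fatou's lemma give
$$\mathbb E^{\mathbb Q_{\mathbf x}}\tau\le\Psi(\mathbf x),\qquad\mathbb Q_{\mathbf x}(\tau<\zeta)\le\sigma_1^{\nu/2}\Psi(\mathbf x).$$
Consequently
$$\mathbb Q_{\mathbf x}(\zeta>t)\le\big(\sigma_1^{\nu/2}+t^{-1}\big)\Psi(\mathbf x).\tag{4.6}$$

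Taking $\xi=0$, $R=0$ and $\sigma\to\infty$ shows that $\inf_{\mathcal D}\Psi=0$. The right side of (4.6) is therefore arbitrarily small on suitable nonempty open sets. The density $d\mathbb P/d\mathbb Q$ is integrable and does not depend on $\mathbf x$, so $\mathbb P(\zeta>t)$ is also arbitrarily small on such sets. This is the second conclusion.

For the first, choose a nonempty open set from which explosion by time $t/2$ has $\mathbb Q$-probability at least $1/2$. The diffusion matrix in (3.1) is bounded below by the identity. Cut off the coefficients outside a large ball and apply Lemma C.2. It shows that from any starting point the ensemble lies in this open set at time $t/2$ with positive probability. The Markov property gives $\mathbb Q_{\mathbf x}(\zeta\le t)>0$ for every $\mathbf x$. Integrating over the initial law and using the equivalence of $\mathbb P$ and $\mathbb Q$ completes the proof. ∎

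### 4.3 Proof of Theorem 1.4

For any bounded $h_*$, Lemma 2.1 gives $|\Gamma\mathbf x|\le C\beta|\mathbf x|$, and $|h(S_t)|\le C\beta$. The upper bound follows from Itô's formula and Gronwall's lemma.

For the lower bound take
$$h_*(z)=\chi(\log|z|)\big(-1+2\alpha f_N(\varphi(z))\big),$$
with $\alpha>0$ small. This function vanishes on the unit disc. Let $\mathcal D=\{\sigma>\sigma_1,\ q<1\}$, with $\sigma_1$ large depending on $\epsilon$ and $\alpha$. On $\mathcal D$, Lemma 2.2 gives
$$\Gamma=\alpha\beta\big(A_\xi+O(\alpha)\big),\qquad\Lambda=\alpha\beta^2\big(A_\xi+O(\alpha)\big),$$
with constants independent of $\alpha,\beta,\epsilon$. For $\psi=e^\sigma(1-q)-e^{\sigma_1}$, inequality (4.2) yields
$$\mathcal L\psi\ge e^\sigma\Big[\alpha\beta^2\big(\tfrac12(1-q)+cq\big)-C(\alpha^2\beta^2+1)\Big].$$
Fix $\alpha$ small and then $\beta_0$ large. For $\beta\ge\beta_0$ we get $\mathcal L\psi\ge c_1\beta^2e^\sigma\ge c_1\beta^2\psi$ on $\mathcal D$, with $c_1>0$.

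The coefficients have linear growth, so $e^{-c_1\beta^2t}\psi(\mathbf X_t)$, stopped on leaving $\mathcal D$, is a submartingale. Since $\psi\le0$ on $\partial\mathcal D$ and $\psi\le C|\mathbf x|$,
$$\mathbb E^{\mathbb Q_{\mathbf x}}|\mathbf X_t|\ge c\,\psi(\mathbf x)e^{c_1\beta^2t}.\tag{4.7}$$

The event $\{|S_1|<\frac12,\ \mathbf X_1\in\mathcal D,\ \psi(\mathbf X_1)>1\}$ has positive probability under $\mathbb Q$, by independence and Lemma C.2. It therefore has positive probability under $\mathbb P$.

Given this event, the signal stays in the unit disc during $[1,1+t]$ with probability at least $\frac12e^{-16t}$. To see this, note that the signal's generator applied to $u(z)=(1-|z|^2)^2$ is at least $-16u$ on the disc.

Conditionally on such a signal path, $dZ=dW$ during $[1,1+t]$, so (4.7) applies. Hence
$$\mathbb E|\mathbf X_{1+t}|\ge c'e^{(c_1\beta^2-16)t},$$
where $c'>0$ does not depend on $t$. Increasing $\beta_0$ and using Jensen's inequality gives the lower bound. ∎

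## Appendix A. Proof of Lemma 4.1

Write $\iota=\mathrm i\sqrt{11}$, so that $\iota^2=-11$ and $\lambda=1+\iota$. Define $\mathcal T_N$ by
$$p(2)=p(3)=p(4)=1,\quad p(5)=4,\quad p(6)=3,\quad p(j)=j-1\quad(j\ge7).$$
We parametrise the matrix (2.3) by its fluxes and write $u_j=U^j-U^{p(j)}$.

**Step 1: five particles.** Take the following data.

| $j$ | $U^j$ | $F_j$ | $u_j$ | $u_j^2$ | $\lvert u_j\rvert^2$ |
|---|---|---|---|---|---|
| 1 | $2-4\iota$ | | | | |
| 2 | $10-2\iota$ | $4$ | $8+2\iota$ | $20+32\iota$ | $108$ |
| 3 | $-4-2\iota$ | $-3$ | $-6+2\iota$ | $-8-24\iota$ | $80$ |
| 4 | $1-5\iota$ | $4$ | $-1-\iota$ | $-10+2\iota$ | $12$ |
| 5 | $5-5\iota$ | $15$ | $4$ | $16$ | $16$ |

Summing $F_ju_j$ over the edges at each vertex gives
$$AU=(46-2\iota,\ 32+8\iota,\ 18-6\iota,\ 56-4\iota,\ 60)=\lambda U.$$
Also $A\mathbf 1=0$, and on the edge differences $A$ acts by
$$\begin{pmatrix}0&3&-4&0\\-4&0&-4&0\\-4&3&0&15\\0&0&-4&0\end{pmatrix}.$$
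This matrix has characteristic polynomial $(\mu^2-2\mu+12)(\mu^2+2\mu+60)$. The spectrum of $A$ is therefore $\{\lambda,\bar\lambda,0,-1\pm\mathrm i\sqrt{59}\}$.

The non-edge $\{1,5\}$ has squared length $20>16$. The non-edges $\{2,3\}$, $\{2,4\}$, $\{2,5\}$, $\{3,4\}$, $\{3,5\}$ have squared lengths $196,180,124,124,180$, all greater than $108$. The squared distances to the origin are $180,144,60,276,300$. Thus the six points $(U,0)$ are $\mathcal T_6$-separated.

To two decimals, the five phases in $[0,2\pi)$ are $2.53,\ 3.74,\ 3.66,\ 1.74,\ 1.83$. They are distinct.

For $N\ge5$, let $(F_*,U_*)$ denote these data extended by zeros. The corresponding matrix is the one above together with a zero block. So $\lambda,\bar\lambda$ remain simple, and all other eigenvalues have real part at most $0$.

Let $\Sigma$ be diagonal, with entry $\Sigma_j=1$ at vertices of odd depth and $\Sigma_j=-1$ at vertices of even depth. For any fluxes,
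$$\Sigma A=\sum_{j\ge2}\Sigma_jF_j(e_j-e_{p(j)})(e_j-e_{p(j)})^{\mathsf T}\tag{A.1}$$
is symmetric. Hence the left eigenvector normalised by $\ell^{\mathsf T}U=1$ is $\ell=\Sigma U/n$, where $n=U^{\mathsf T}\Sigma U$. At $U_*$ we have $n=176+32\iota$.

The derivative of the eigenvalue with respect to $F_j$ is $\Sigma_ju_j^2/n$. The numbers $u_4^2$ and $u_5^2$ are linearly independent over $\mathbb R$. So, near $F_*$, the derivative with respect to $(F_4,F_5)$ is an isomorphism from $\mathbb R^2$ to $\mathbb C$.

**Step 2: adding particles.** Prescribe nonempty open arcs for the phases of particles $6,\dots,N$. We claim that arbitrarily close to $(F_*,U_*)$ there is a pair $(F,U)$ such that $AU=\lambda U$, the ensemble $(U,0)$ is $\mathcal T_{N+1}$-separated, and these phases lie in their arcs.

Step 1 is the case $N=5$. Given a sufficiently close pair for $N$, attach particle $N+1$ to $p=p(N+1)$ with a small flux $\vartheta<0$. By the implicit function theorem we can adjust $F_4,F_5$ so that the eigenvalue remains exactly $\lambda$. The eigenvector, normalised by keeping $U^1$ fixed, depends continuously on $\vartheta$ and tends to $(U,0)$. Its last equation gives
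$$U^{N+1}=-\frac{\vartheta\,U^p}{\lambda-\vartheta}\ne0,\qquad|U^p-U^{N+1}|=\frac{|\lambda|}{|\lambda-\vartheta|}|U^p|<|U^p|.$$

Now append the origin as vertex $N+2$. The new edge is very short, and the displayed inequality gives separation for the non-edge $\{p,N+2\}$. All other separation inequalities follow by continuity from the induction hypothesis.

As $\vartheta\uparrow0$, the argument of $U^{N+1}$ converges and $\log|U^{N+1}|\to-\infty$. Its phase therefore enters the prescribed arc for arbitrarily small $|\vartheta|$. The earlier phases remain in their arcs. This proves the claim.

For a pair sufficiently close to $(F_*,U_*)$, property (i) and the spectral statements in (ii) follow.

**Step 3: stabilisation.** Choose $\eta$ with fluxes $F$. We will choose $f_N$ so that, near $U$, the argument of $A$ in (4.1) is
$$\eta+\kappa\big(\varphi(z^1)-\varphi(U^1)\big)e_1,\tag{A.2}$$
with $\kappa>0$ small. Then $e^{\lambda t}U$ solves (4.1), so $G_0(0)=1$ and $G(0)=0$. In the frame moving with this solution, the linearisation is the real linear map
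$$L_\kappa v=(A_0-\lambda)v+\kappa\operatorname{Im}\big(\bar\lambda v^1/U^1\big)A(e_1)U.$$
It annihilates $\lambda U$, and $DG(0)$ is the induced map on $\mathbb C^N/\mathbb R\lambda U$.

At $\kappa=0$ this induced map has three simple eigenvalues on the imaginary axis, namely $0$ and $\pm2\iota$. All its other eigenvalues have negative real part. We apply Lemma C.1(b) to these three.

For the eigenvalue $0$, the right eigenvector is $\mathrm iU$ and the normalised left functional is $v\mapsto\operatorname{Im}(\bar\lambda\ell^{\mathsf T}v)$. This eigenvalue becomes $\kappa a_1+O(\kappa^2)$, where
$$a_1=\operatorname{Im}\Big(\frac{\bar\lambda}{n}\,U^{\mathsf T}\Sigma A(e_1)U\Big).$$

The pair $\pm2\iota$ belongs to the real plane $\mathbb C\bar U$, with spectral projection $v\mapsto(\bar\ell^{\mathsf T}v)\bar U$. Taking the trace of the perturbation on this plane shows that the real part of the pair becomes $\frac12\kappa a_2+O(\kappa^2)$, where
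$$a_2=\operatorname{Im}\Big(\frac{\bar\lambda\,\bar U^1}{\bar n\,U^1}\,\bar U^{\mathsf T}\Sigma A(e_1)U\Big).$$

By continuity it suffices to check that $a_1,a_2<0$ at $U_*$. The fluxes of $e_1$ are $-|D_j|/N$, and
$$(|D_2|,\dots,|D_6|)=(1,\ N-4,\ 2,\ 1,\ N-5).$$
At $U_*$ we have $u_6^2=-28+16\iota$, $|u_6|^2=60$ and $u_j=0$ for $j\ge7$. For $N=5$ the term $j=6$ is absent, in agreement with its zero coefficient. Formula (A.1) gives
$$U^{\mathsf T}\Sigma A(e_1)U=-20+40\iota+\frac{124-212\iota}{N},\qquad\bar U^{\mathsf T}\Sigma A(e_1)U=-20-\frac{96}N.$$

The number $\bar\lambda/n$ is a positive multiple of $-(11+13\iota)$. Hence $a_1$ is a positive multiple of $-(180-720/N)$, which is negative for $N\ge5$.

The number $\bar\lambda\bar U^1/(\bar nU^1)$ is a positive multiple of
$$\bar\lambda\,n\,(\bar U^1)^2=(528-144\iota)(-172+16\iota),$$
whose imaginary part is $33216\sqrt{11}>0$. Hence $a_2<0$. This proves (iii) for small $\kappa>0$.

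**Step 4: disjoint supports.** Rotating $U$ by an angle shifts all its phases by that angle and preserves the properties above. Since the five phases in Step 1 are distinct, we can choose small angles $\theta_N\downarrow0$ and pairwise disjoint open arcs $O_{N,j}$, for $N\ge5$ and $1\le j\le N$, such that
$$\varphi(U_*^j)+\theta_N\in O_{N,j}\qquad(j\le5).$$
Apply Step 2 with the arcs $O_{N,j}-\theta_N$, $j\ge6$, and then rotate by $\theta_N$. For a sufficiently close pair this gives $\varphi(U^j)\in O_{N,j}$ for all $j$.

Choose $f_N$ smooth and supported in $O_N=\bigcup_jO_{N,j}$. Make it equal to $\eta_j$ near $\varphi(U^j)$ for $j\ge2$, and affine with value $\eta_1$ and slope $\kappa$ near $\varphi(U^1)$. This gives (A.2) and (iv). ∎

## Appendix B. Proof of Lemma 4.3

**Model I.** For $d=2$ take $R=0$. Otherwise fix one of the $d-2$ remaining coordinates, and let $\mathbf y\in\mathbb R^N$ be its values at the particles.

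Let $E\subset\mathbb R^N$ be the invariant subspace of $A_0$ belonging to the eigenvalues other than $\lambda,\bar\lambda$. By Lemmas 4.1(ii) and C.1(a), it has an inner product with $\langle(A_0-I)w,w\rangle\le-c|w|^2$.

For small $\xi$, the real and imaginary parts of $U+\xi$ span a complement of $E$. Let $\Pi_\xi$ be the projection onto $E$ along this complement. There is a unique decomposition
$$\mathbf y=\operatorname{Re}(a\mathbf z)+e^\sigma w,\qquad a\in\mathbb C,\quad w=e^{-\sigma}\Pi_\xi\mathbf y\in E.$$
The pair $(a,w)$ is linear in $\mathbf y$. When $|\mathbf y|=O(e^\sigma)$, its $k$th derivatives in $\mathbf x$ are $O(e^{-k\sigma})$.

For any real $N\times N$ matrix $B$,
$$(I+tB)\mathbf y=\operatorname{Re}\big(a(I+tB)\mathbf z\big)+e^\sigma(I+tB)w.$$
Along the line $(I+tB)\mathbf x$, the first term contributes the constant $(a,0)$. By linearity, the $k$th derivative of $(a,w)$ at $t=0$ is thus $O(\|B\|^k|w|)$ for $k=1,2$. For $B=A_\xi$, the first derivative of $w$ is
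$$\Pi_\xi A_\xi w-G_0(\xi)w=(A_0-I)w+O(|\xi||w|).$$

Put $\mu=1+\nu$. By (4.5), on $\mathcal C$ the drifts of $w$ and $a$ are respectively
$$\sigma^\mu\big((A_0-I)w+O(|\xi||w|)\big)+O(\sigma|w|+1)\qquad\text{and}\qquad O(\sigma^\mu|w|+1).$$
Their quadratic variation densities are $O(\sigma|w|^2+e^{-2\sigma})$. Also $\mathcal L\sigma^\mu=O(\sigma^{2\mu-1})$, and the covariation density of $\sigma^\mu$ and $|w|^2$ is $O(\sigma^\mu|w|^2+\sigma^\mu|w|)$.

For $\{q\le1\}$ small, $\sigma_1$ large and $|a|\le1$, we obtain
$$\mathcal L\big(|a|^2+\sigma^\mu|w|^2\big)\le-c\sigma^{2\mu}|w|^2+C\sigma^\mu|w|+C\le C'.$$
Let $R$ be a large constant times the sum of $|a|^2+\sigma^\mu|w|^2$ over the $d-2$ coordinates. Then $R\le1$ implies the bound on $\mathbf y$ required in $\mathcal C$. The condition on $h$ holds trivially, and $R=0$ when $\mathbf y=0$.

**Model II.** Put $\rho_j=y^j-h_\circ(z^j)$ and $R=\sum_j\rho_j^4$. Property (i) is immediate. If $R\le1$, then $|\rho_j|\le1$ and $|\mathbf y|=O(\sigma)$. So $\mathbf x\in\mathcal C$ when $\sigma_1$ is large.

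As a function of $(\sigma,\xi)$, the value $h_\circ(z^j)$ has first and second derivatives $O(\sigma^{1/2})$. By Lemma 4.2 with $\nu=1/2$, the drift of $\rho_j$ is
$$-(1+|z^j|^2)^{1/4}\tanh\rho_j+O(\sigma^3),$$
and its quadratic variation density is $O(\sigma^3)$. Therefore
$$\mathcal L\rho_j^4\le-ce^{\sigma/2}\rho_j^4+C\sigma^3\rho_j^2\le C'\sigma^6e^{-\sigma/2}\le C''.\qquad∎$$

## Appendix C. Some standard results

**Lemma C.1. Linear stability and perturbation.**

*(a) (Lyapunov.) If all eigenvalues of a real matrix $B$ have negative real part, there are an inner product and $c>0$ with $\langle Bv,v\rangle\le-c|v|^2$.*

*(b) ([Kat66, Chapter II].) Let $\mu$ be a simple eigenvalue of $B$, with right and left eigenvectors $v,\ell$ satisfying $\ell^{\mathsf T}v=1$. The eigenvalue and its suitably normalised eigenvectors depend smoothly on the matrix near $B$. The corresponding eigenvalue of $B+\kappa B'$ is $\mu+\kappa\ell^{\mathsf T}B'v+O(\kappa^2)$.*

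**Lemma C.2. Support theorem** ([Bas98, Section I.8]). *Consider a diffusion with bounded Lipschitz coefficients and uniformly positive definite diffusion matrix. Let $t,\delta>0$, and take any continuous path beginning at its starting point. With positive probability, the diffusion stays within distance $\delta$ of that path throughout $[0,t]$.*

## References

[AHL71] V. Ambegaokar, B. I. Halperin, and J. S. Langer. Hopping conductivity in disordered systems. *Physical Review B*, 4:2612–2620, 1971.

[Bas98] R. F. Bass. *Diffusions and Elliptic Operators*. Springer, 1998.

[CL06] R. R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21:5–30, 2006.

[DS84] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[dWRS18] J. de Wiljes, S. Reich, and W. Stannat. Long-time stability and accuracy of the ensemble Kalman–Bucy filter for fully observed processes and small measurement noise. *SIAM Journal on Applied Dynamical Systems*, 17(2):1152–1181, 2018.

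[Kat66] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[Kha12] R. Khasminskii. *Stochastic Stability of Differential Equations*. Second edition, Springer, 2012.

[KMT15] D. Kelly, A. J. Majda, and X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *Proceedings of the National Academy of Sciences*, 112(34):10589–10594, 2015.

[Lan20] T. Lange. Derivation of ensemble Kalman–Bucy filters with unbounded nonlinear coefficients. arXiv:2012.07572, 2020.

[NS95] C. M. Newman and D. L. Stein. Random walk in a strongly inhomogeneous environment and invasion percolation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31:249–261, 1995.

[PS21] S. Pathiraja and W. Stannat. Analysis of the feedback particle filter with diffusion map based approximation of the gain. *Foundations of Data Science*, 3(3), 2021.

[TMM20] A. Taghvaei, P. G. Mehta, and S. P. Meyn. Diffusion map-based algorithm for gain function approximation in the feedback particle filter. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3):1090–1117, 2020.

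[YMM13] T. Yang, P. G. Mehta, and S. P. Meyn. Feedback particle filter. *IEEE Transactions on Automatic Control*, 58(10):2465–2480, 2013.
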